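# Random Communities Replace Seeds: Exact Alignment of Every Graph in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known communities make network alignment much easier in practice, even without seeds, and experiments suggest that they help most when they say least about the edges. Existing guarantees that use community labels assume a random network or very small communities. We show that for exact matching neither assumption is needed. There is an absolute constant $K$ such that, if the vertices of an arbitrary graph are assigned at random to $K$ communities, then a canonical form of the labeled graph can be computed in expected polynomial time. Two isomorphic graphs that share such a partition can therefore be aligned in expected polynomial time with no seeds. The labels may depend on the graph, provided they are independent and each retains a sufficiently large constant amount of min-entropy. As a consequence, randomizing the neighborhoods of a constant number of vertices makes isomorphism testing easy for every graph. The main tool is a metric of controlled volume growth, depending only on the graph, in which the edges left unresolved by any equitable partition are short.

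## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two graphs on $n$ vertices. The *graph matching problem* asks for a relabeling of $B$ that disagrees with $A$ on as few pairs as possible. No polynomial-time algorithm is known even when a perfect relabeling exists. That case is graph isomorphism, for which the best general bound is quasipolynomial (Babai, 2016, 2019).

Practitioners therefore rely on side information. The CESSNA algorithm of Yu, Sussman and Lyzinski (2026) uses a partition of the vertices into communities that is shared by the two graphs. On a Wikipedia network, six communities allow it to match most vertices with no seeds. Its authors also study partitions obtained by halving communities at random, and they observe that communities carrying less information about the edges give better matchings. Their convergence theorem explains neither finding. It assumes a correlated stochastic block model and a starting permutation that is already correct on many vertices of every community.

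This raises a basic question: *can a bounded number of uninformative communities replace seeds on an arbitrary network?* We answer it affirmatively for exact matching. Our contributions are the following.

1: For every graph, a constant number of random communities suffices to compute a canonical form, and hence an exact alignment, in expected polynomial time (Theorem 1). There is no assumption on degrees, density, expansion or symmetry.

2: We deduce a smoothed analysis of graph isomorphism in which the perturbation is confined to the neighborhoods of $O(1)$ vertices (Corollary 2).

3: As a simpler complement, we show that $O(\log n)$ random communities and one linear assignment approximate the matching objective for any two graphs, up to a constant factor and an additive $O(n\log n)$ (Proposition 1).

## 2 THE GRAPH MATCHING PROBLEM WITH COMMUNITIES

Write $V=[n]$, with $n\ge2$. Graphs are simple and undirected, $A_u$ is row $u$ of $A$, and $d(u,u')$ is the Hamming distance between $A_u$ and $A_{u'}$. Logarithms are natural. A *labeling* $g:V\to[K]$ assigns vertices to communities, and labels are compared at unit cost. Given labelings of both graphs, the problem is to find

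$$\operatorname*{argmin}_{P}\ \|A-PBP^\top\|_F^2 \tag{1}$$

over the permutation matrices that preserve labels. A *canonical ordering* of a labeled graph is an ordering of its vertices such that the reordered pair $(A,g)$, called the *canonical form*, depends only on the isomorphism class of $(A,g)$. Canonical orderings solve (1) whenever its value is zero.

Most guarantees for matching with side information concern random graphs. This includes work on seeds (Lyzinski et al., 2014; Mossel and Xu, 2020), on attributes (Wang et al., 2024), and on communities in block models (Yang et al., 2023; Chai and Rácz, 2024). These results tolerate edge noise, but their proofs rely on the independence of the edges. For arbitrary graphs, exact matching is polynomial when the communities have bounded size (Furst et al., 1980), which requires $\Omega(n)$ communities.

The closest work is on smoothed analysis of isomorphism. Babai, Erdős and Selkow (1980) showed that almost all graphs are easy to put in canonical form. Gaudio, Rácz and Sridhar (2022) treated random edge perturbations of graphs with sparse neighborhoods. Anastos, Kwan and Moore (2024) proved that every graph becomes easy with high probability once each pair is flipped with probability $100/n$. In these results the randomness is placed on the edges throughout the graph. In the last one it gives a linear number of vertices unique colors under color refinement. In our model no edge changes, and it can happen that no vertex receives a unique color. We know of no earlier polynomial bound for this model with any constant $K$.

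Our algorithm is assembled from known parts. It uses individualization and refinement (McKay and Piperno, 2014), a scheme that is exponential in the worst case (Neuen and Schweitzer, 2018). Complementing dense blocks and recursing on components go back to Zemlyachenko et al. (1985) and Goldberg (1983). The name *disparity graph*, and the plan of giving small components to a slow algorithm, follow Anastos et al. (2024). What is new is the analysis.

## 3 METHOD AND THEORETICAL ANALYSIS

### 3.1 Equitable partitions and disparity graphs

A partition $\mathcal P$ of $X\subseteq V$ into *cells* is *equitable* if every block $A[C,C']$, with $C,C'\in\mathcal P$, has constant row sums and constant column sums. Color refinement computes the coarsest equitable refinement of an ordered partition in polynomial time, and it orders the cells in an isomorphism-invariant way.

Let $\mathcal P$ be equitable. For each pair of cells, including $C=C'$, choose a value $a(C,C')=a(C',C)\in\{0,1\}$ that fills at most half of $A[C,C']$. The resulting *disparity graph* $\Gamma$ on $X$ joins $u\in C$ to $w\in C'$ when $A_{uw}=a(C,C')$. Loops are allowed. There is a choice only at a *tie*, where each value fills exactly half of the block. The *standard* disparity graph takes $a=1$ at ties.

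### 3.2 The algorithm

**Algorithm 1** $\mathrm{Order}(X,\mathcal P)$, with size cutoff $L\ge1$

**Input:** A set $X\subseteq V$ and an ordered partition $\mathcal P$ of $X$.

**Step 1.** If $|X|\le L$, return a canonical ordering of $(A[X,X],\mathcal P)$ computed by Babai's algorithm.

**Step 2.** Replace $\mathcal P$ by its coarsest equitable refinement, and form the standard disparity graph $\Gamma$.

**Step 3 (split).** If $\Gamma$ is disconnected, call $\mathrm{Order}(Y,\mathcal P|_Y)$ on each component $Y$. Sort the components by their forms, and return the concatenated orderings.

**Step 4 (branch).** Otherwise, consider every ordered pair $(u,u')$ that lies in a common cell and has the largest $d(u,u')$ among such pairs. For each, make $\{u\}$ and $\{u'\}$ the first two cells and call Order on $X$ with the new partition. Return an ordering whose form is least.

In Steps 3 and 4, the *form* of an ordering is the reordered adjacency matrix together with the index in $\mathcal P$ of each vertex's cell. Forms are compared lexicographically.

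Step 1 uses the theorem of Babai (2019) that a canonical form of an $N$-vertex graph can be computed in time $\exp((\log N)^{O(1)})$. Vertex colors are handled by the usual polynomial-size gadgets.

**Algorithm 2** Canonical form of $(A,g)$

Let $W_0=\max(10,\lceil\log n\rceil)$, and let $c_1$ be the absolute constant of Proposition 2 in the supplement. For $W=W_0,2W_0,4W_0,\dots$, run Algorithm 1 on $V$ and its partition into communities, with

$$L=\big(2W(8W)^4\big)^{c_1}.$$

Abandon a run if it makes more than $2n^2e^{2c_1W}$ calls. Output the result of the first run that is completed.

In the first run, Babai's algorithm sees only graphs of polylogarithmic size.

### 3.3 Theoretical guarantee

**Definition 1 (Spread labeling).** A random labeling $g$ is *$\eta$-spread* if the labels $g(v)$ are independent and $\mathbb P(g(v)=c)\le\eta$ for all $v$ and $c$.

The labels need not be identically distributed, and their distributions may depend on the graph.

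**Theorem 1.** *Algorithm 2 computes a canonical form of every labeled graph. There is an absolute constant $\eta>0$ such that, for every graph $A$ on $n$ vertices and every $\eta$-spread labeling $g$, its expected running time on $(A,g)$ is $n^{O(1)}$, with an absolute exponent. In particular, this holds for $K$ uniformly random communities whenever $K\ge1/\eta$.*

The proof is in the supplement. Its starting point is that two vertices in a common cell have equally many neighbors in each community. For a fixed pair at distance $d$, this has probability at most $d^{-\kappa}$, where $\kappa$ is large when $\eta$ is small. The pairs met by the algorithm depend on $g$, however, and a union bound over all $n^2$ pairs works only when $d$ is a power of $n$. With $O(1)$ bits per vertex, we cannot set aside fresh labels for each smaller scale.

We make the union bound cheaper in three steps. First, we build a metric from $A$ alone in which a disparity edge between vertices of degree at most $d$ can be named with $O(\log d)$ bits, whatever the partition. Second, we show that a long disparity path forces coincidences whose improbability outweighs the cost of naming the path. This confines each subproblem to a small region. Third, we bound all branchings on a path of the recursion at once, so that the costs at different scales add up to $O(\log n)$.

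## 4 INFORMATION ADDED BY RANDOM COMMUNITIES

### 4.1 Consequences

**Corollary 1 (Seedless alignment).** *Let $A$ be any graph, let $g$ be $\eta$-spread, and let $B$ be a relabeled copy of $A$ that inherits its communities. Then (1) is solved in expected polynomial time. The output equals the true correspondence at every vertex fixed by all automorphisms of $(A,g)$.*

*Proof.* Compose the two canonical orderings. The result differs from the true correspondence by an automorphism of $(A,g)$. ∎

No other vertex is identifiable from the data. One source of spread labelings is to take any clustering of $A$ and assign the vertices of each cluster independently and uniformly to $\lceil1/\eta\rceil$ subclusters.

**Corollary 2 (A constant number of random vertices).** *Let $k=\lceil\log_2(1/\eta)\rceil$. Take any graph and any set $S$ of $k$ vertices, and resample each pair between $S$ and $V\setminus S$ with a fair coin. A canonical form of the resulting unlabeled graph can be computed in expected polynomial time, without knowing $S$.*

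*Proof.* An ordered $k$-tuple of distinct vertices labels each remaining vertex by its adjacencies to the tuple. For each $W$ in Algorithm 2, make the run on the remaining graph for every tuple. Stop at the first $W$ for which some run is completed. Each completed run gives an ordering with its tuple placed first; output the least resulting adjacency matrix. This is isomorphism invariant, and an ordering of $S$ produces an $\eta$-spread labeling. The time bound grows by a factor of at most $n^k$. ∎

### 4.2 Why randomness and branching are both used

Communities computed from the graph by an invariant polynomial-time rule cannot change the complexity of exact matching, since the matching algorithm could compute them itself. Having many communities does not help either. With $n^{1-\varepsilon}$ adversarial communities of equal size, an arbitrary isomorphism instance fits inside one of them. Theorem 1 thus gives a precise form to the observation of Yu et al. (2026): the useful part of a partition is the part that the graph does not determine.

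Refinement alone does not suffice. Fix $K\ge2$, and let $A$ consist of about $n/s$ disjoint copies of a graph of Cai, Fürer and Immerman (1992) on $s\approx\log n/(2\log K)$ vertices. Under uniform labels, with high probability some copy lies in a single community. Twisting that copy gives a non-isomorphic labeled graph which the Weisfeiler–Leman algorithm of dimension $o(\log n)$ cannot distinguish from $(A,g)$.

## 5 MATCHING NOISY NETWORKS

Theorem 1 concerns isomorphic graphs. With more communities, a standard sketch (Charikar et al., 2002) handles arbitrary edge noise.

Let $A$ and $B$ be any two graphs, indexed so that the true correspondence is the identity. Let $g$ be uniform on $[2k]^V$, and put

$$M_{vc}=\mathbf 1\{g(v)=2c-1\}-\mathbf 1\{g(v)=2c\},\qquad c\in[k].$$

The rows of $AM$ and $BM$ can be computed from each labeled graph separately. Let $Q$ minimize $\|AM-QBM\|_F$ over label-preserving permutation matrices. This linear assignment is the Frank–Wolfe search direction for (1), evaluated at $MM^\top$ in place of the barycenter.

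**Proposition 1.** *There is an absolute constant $c$ such that, if $k\ge c\log n$, then*

$$\mathbb E\|A-QBQ^\top\|_F^2=O\big(\|A-B\|_F^2+n\log n\big).$$

## 6 CONCLUSION

A bounded number of random communities makes exact alignment of every graph possible in expected polynomial time. The constant produced by our proof is large, and we do not know whether two communities suffice. We also do not know whether Proposition 1 holds with a bounded number of communities. Finally, Theorem 1 is a guarantee for Algorithm 2, and it makes no claim about the Frank–Wolfe iteration used by CESSNA.

## References

Anastos, M., Kwan, M., and Moore, B. (2024). Smoothed analysis for graph isomorphism. arXiv:2410.06095.

Babai, L. (2016). Graph isomorphism in quasipolynomial time. In *STOC*.

Babai, L. (2019). Canonical form for graphs in quasipolynomial time: preliminary report. In *STOC*.

Babai, L., Erdős, P., and Selkow, S. M. (1980). Random graph isomorphism. *SIAM Journal on Computing*, 9(3).

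Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).

Chai, S. and Rácz, M. Z. (2024). Efficient graph matching for correlated stochastic block models. arXiv:2412.02661.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *ICALP*.

Ferber, A., Jain, V., and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31(3).

Furst, M., Hopcroft, J., and Luks, E. (1980). Polynomial-time algorithms for permutation groups. In *FOCS*.

Gaudio, J., Rácz, M. Z., and Sridhar, A. (2022). Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.

Goldberg, M. K. (1983). A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Applied Mathematics*, 6(3).

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8.

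Lyzinski, V., Fishkind, D. E., and Priebe, C. E. (2014). Seeded graph matching for correlated Erdős–Rényi graphs. *Journal of Machine Learning Research*, 15.

McKay, B. D. and Piperno, A. (2014). Practical graph isomorphism, II. *Journal of Symbolic Computation*, 60.

Mossel, E. and Xu, J. (2020). Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms*, 57(3).

Neuen, D. and Schweitzer, P. (2018). An exponential lower bound for individualization-refinement algorithms for graph isomorphism. In *STOC*.

Wang, Z., Wang, W., and Wang, L. (2024). Efficient algorithms for attributed graph alignment with vanishing edge correlation. In *COLT*.

Yang, J., Shin, D., and Chung, H. W. (2023). Efficient algorithms for exact graph matching on correlated stochastic block models with constant correlation. In *ICML*.

Yu, S., Sussman, D. L., and Lyzinski, V. (2026). Community-enhanced semi-seeded network alignment (CESSNA): A robust method with application to microbiome networks. In *AISTATS*.

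Zemlyachenko, V. N., Korneenko, N. M., and Tyshkevich, R. I. (1985). Graph isomorphism problem. *Journal of Soviet Mathematics*, 29.

---

# Supplementary Materials

## 1 Proof of Theorem 1

Theorem 1 follows from Lemma 3, Lemma 6 and Proposition 2 below. We use a parameter $\kappa\ge1$, which is fixed to a large absolute constant at the end. Lemma 1 chooses $\eta$ in terms of $\kappa$, and $g$ is always $\eta$-spread. The constants $c_1,c_2$ and those hidden in $O(\cdot)$ do not depend on $\kappa$ or $\eta$.

### 1.1 Anti-concentration

Call $y\in\mathbb Z^V$ *balanced* if $\sum_{v:g(v)=c}y(v)=0$ for every label $c$. The first lemma is an inequality of the type due to Halász (1977). Its proof uses the Fourier and Hölder argument found, for example, in Ferber et al. (2022).

**Lemma 1.** *For every $\kappa$ there is $\eta>0$ with the following property. Let $Y$ be a $t\times n$ integer matrix. Let $S_1,\dots,S_r$ be disjoint sets of $t$ columns, each forming a nonsingular matrix. Conditionally on the labels outside $\bigcup_bS_b$, the probability that all rows of $Y$ are balanced is at most $(2r)^{-\kappa t}$.*

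*Proof.* Let $q(s)$ be the supremum of the point masses of multinomial distributions with $s$ trials and all outcome probabilities at most $\eta$. Conditioning on all trials but one gives $q(s)\le\eta$.

Put $J=\lceil2\kappa\rceil+3$. If $\eta\le1/(2J)$, the outcomes can be merged into $J$ groups, each of probability at least $1/(2J)$. The group counts are distributed as independent Poisson variables of total mean $s$, conditioned on having sum $s$. A Poisson variable of mean $\mu$ has point masses at most $\mu^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt s)$. Hence

$$q(s)\le e(2J)^{J/2}s^{-(J-1)/2}.$$

Use this bound for large $s$ and the bound $q(s)\le\eta$ for the remaining $s$. For a small enough $\eta\le6^{-\kappa}$, we obtain $q(s)\le(6s)^{-\kappa}$ for all $s\ge1$.

If $r=1$, the equations determine every label in $S_1$, so the probability is at most $\eta^t$. Otherwise let $s=\lfloor r/2\rfloor$, and condition also on the labels in $S_r$ if $r$ is odd. Let $\xi_b\in\mathbb Z^{t\times K}$ be the contribution of $S_b$ to the equations, and let $\varphi_b$ be its characteristic function. Integrating over the torus with normalized measure, every point mass of $\xi_1+\dots+\xi_{2s}$ is at most

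$$\int\prod_{b=1}^{2s}|\varphi_b|\ \le\ \prod_{b=1}^{2s}\Big(\int|\varphi_b|^{2s}\Big)^{1/(2s)}.$$

The integral of $|\varphi_b|^{2s}$ is the probability that two independent sums of $s$ copies of $\xi_b$ agree. By nonsingularity, agreement forces each vertex of $S_b$ to have the same label counts in the two groups of copies. This has probability at most $q(s)^t\le(2r)^{-\kappa t}$, because $6s\ge2r$. ∎

**Lemma 2.** *Let $y_1,\dots,y_m\in\{0,\pm1\}^V$ have support sizes $d_i>0$. Suppose there are pairwise disjoint sets $F_i\subseteq\operatorname{supp}y_i$ with $|F_i|=d_i/2$. Then all $y_i$ are balanced with probability at most $\exp(-\frac{\kappa}{10}\sum_i\log d_i)$.*

*Proof.* Write $f_i=|F_i|$, and scan the indices in nondecreasing order of $f_i$. Accept $i$ if at least half of $F_i$ lies outside the supports of the vectors accepted earlier. Apply Lemma 1 to these points with $t=1$. Given that the earlier accepted vectors are balanced, an accepted $y_i$ is balanced with probability at most $(2\lceil f_i/2\rceil)^{-\kappa}\le d_i^{-\kappa/2}$.

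For a rejected $i$, spread the amount $\log d_i$ evenly over the points of $F_i$ covered by earlier accepted supports. A point covered by $y_j$ receives at most

$$2\log(2f_i)/f_i\le2\log(2f_j)/f_j,$$

since $\log(2f)/f$ is nonincreasing on the positive integers. Each point is charged at most once, and $y_j$ covers $2f_j$ points. So the sum of $\log d_i$ over rejected indices is at most four times the sum over accepted ones. The accepted indices thus carry at least a fifth of the total. ∎

**Lemma 3.** *Let $y_1,\dots,y_t\in\{0,\pm1\}^V$ have support sizes $d_i\ge(8W)^4$, where $t\le W$. Suppose that each $\operatorname{supp}y_i$ can be partitioned into pairs $\{z,z'\}$ with*

$$y_i(z)=-y_i(z')\qquad\text{and}\qquad y_j(z)=y_j(z')\ \text{ for all }j<i.$$

*Then all $y_i$ are balanced with probability at most $\exp(-\frac\kappa8\sum_i\log d_i)$.*

*Proof.* Put $\sigma_\ell=2^{2^\ell}$, and say that $i$ has level $\ell$ if $\sigma_\ell\le d_i<\sigma_{\ell+1}$. Keep either the even levels or the odd levels, whichever carry at least half of $\sum_i\log d_i$.

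Consider a kept level $\ell$ containing $t_\ell\ge1$ indices, and let $r=\sigma_{\ell-1}$. For these indices $r>d_i^{1/4}\ge8W$, so each has at least $r^2/2\ge4Wr$ pairs. The supports at lower kept levels cover at most $Wr$ points in total. We can therefore greedily choose $r$ pairs for each index of level $\ell$, all disjoint from each other and from those supports. Indeed, at most $3Wr$ points are ever forbidden.

For $b\le r$, the $b$-th chosen pairs give $2t_\ell$ columns of the matrix whose rows are the $y_i$ of level $\ell$. The differences of paired columns form a triangular matrix with diagonal entries $\pm2$. So these columns contain a nonsingular $t_\ell\times t_\ell$ submatrix.

By Lemma 1, given that the lower kept levels are balanced, level $\ell$ is balanced with probability at most $r^{-\kappa t_\ell}\le\prod_{i\text{ of level }\ell}d_i^{-\kappa/4}$. Multiply over the kept levels. ∎

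### 1.2 One metric for all equitable partitions

**Definition 2 (Piece).** A *piece* is a set $X\subseteq V$ with a partition into cells such that, whenever $u,u'$ share a cell, $A_u-A_{u'}$ vanishes outside $X$ and sums to zero on every cell. A piece is *connected* if $|X|\ge2$ and its standard disparity graph is connected. It is *pure* if $g$ is constant on each cell.

The partition of a piece is equitable. In a pure piece, $A_u-A_{u'}$ is balanced whenever $u,u'$ share a cell.

For a disparity graph $\Gamma$ of a piece, let $\Gamma(u)$ be the neighborhood of $u$. Put

$$\deg u=|\Gamma(u)|,\qquad\omega(u)=\log(2\deg u),$$

the latter when $\deg u\ge1$. If $N(u)$ denotes the neighborhood of $u$ in $A$, then

$$\deg u=\sum_C\min\big(|C\cap N(u)|,\,|C\setminus N(u)|\big).\tag{2}$$

So degrees are constant on cells and do not depend on how ties are broken. They cannot increase when cells are split or shrunk. In a connected piece they are all positive.

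**Lemma 4.** *Let $\Gamma$ be any disparity graph of a piece.*

*(i) If $u,u'$ share a cell, then $\operatorname{supp}(A_u-A_{u'})=\Gamma(u)\triangle\Gamma(u')$. Hence $d(u,u')=2|\Gamma(u)\setminus\Gamma(u')|\le2\deg u$.*

*(ii) If $u'$ is uniform in the cell of $u$, then $\mathbb E|\Gamma(u)\setminus\Gamma(u')|\ge\frac12\deg u$.*

*(iii) Each component of $\Gamma$, with the induced partition, is a piece.*

*(iv) If the piece is connected, then $\Gamma$ has at most two components.*

*Proof.* Part (i) holds because the two rows are complemented on the same cells, agree outside $X$, and have equal degrees. Part (ii) holds because each vertex is adjacent in $\Gamma$ to at most half of any cell. Part (iii) follows from (i).

For (iv), let $Y$ be a component. If $\Gamma$ has an edge between $C$ and $C'$, double counting gives $|Y\cap C|/|C|=|Y\cap C'|/|C'|$. The existence of such an edge does not depend on the ties. So $Y$ contains the same fraction of every cell. If there is a tie, this fraction is at least $1/2$. If there is none, $\Gamma$ is the standard disparity graph. ∎

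The next lemma is the key deterministic step. A graph may have exponentially many pieces, and one metric serves all of them.

**Lemma 5.** *For every graph $A$ there is a metric $\delta$ on $V$ such that:*

*(a) $\delta\le\log n$;*

*(b) $\sum_we^{-31\delta(u,w)}\le2$ for every $u$;*

*(c) every piece has a disparity graph in which each edge $uw$ satisfies $\delta(u,w)\le\max(\omega(u),\omega(w))$.*

*Proof.* **Critical pairs.** Fix an integer $s\ge2$. Call $\{w,w'\}$ *critical for $u$* if $d(w,w')\le s$, $A_{uw}\ne A_{uw'}$, and there is a *witness* $u'$ with $d(u,u')\le s$ whose row differs from $A_u$ at both $w$ and $w'$.

We claim that there are at most $s(s+1)$ pairwise disjoint critical pairs for $u$. Suppose there are more, and choose a witness for each. One vertex witnesses at most $s/2$ of the pairs, so we can select $s+1$ distinct witnesses. Together they differ from $A_u$ in at most $s(s+1)$ coordinates. Hence, on one of the pairs $\{w,w'\}$, all of them agree with $A_u$. All $s+1$ then distinguish $w$ from $w'$. Since $A$ is symmetric, this contradicts $d(w,w')\le s$.

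Let $Z_s(u)$ be the union of a maximal family of disjoint critical pairs for $u$. It meets every critical pair for $u$, and $|Z_s(u)|\le2s(s+1)\le3s^2$.

**The metric.** For $S\subseteq V$, define

$$\Phi_s(S)=S\ \cup\ \bigcup_{u\in S}Z_s(u)\ \cup\bigcup_{u,u'\in S:\ d(u,u')\le s}\operatorname{supp}(A_u-A_{u'}).$$

Then $|\Phi_s(S)|\le(1+3s^2+s)|S|^2\le s^4|S|^2$. Write $\Phi_s^j(u)$ for the $j$-th iterate applied to $\{u\}$, so that $|\Phi_s^3(u)|\le s^{28}$.

For each $s\ge2$, join distinct $u,w$ by a link of length $\log s$ if $w\in\Phi_s^3(u)$ and $u\in\Phi_s^3(w)$. Also join every pair by a link of length $\log n$. Let $\delta$ be the shortest-path metric, so that (a) holds. The sum of $e^{-31\cdot\text{length}}$ over the links at any vertex is at most $\sum_{s\ge2}s^{-3}+n^{-30}<1/2$. Summing over walks gives (b).

**Sides.** To prove (c), fix a piece and two cells $C,C'$, possibly equal, for which $A[C,C']$ is not constant. Constant blocks contribute no edges. Let $s$ be twice the larger of the two cells' degrees, and write $\Phi=\Phi_s$. By Lemma 4(i), both cells have $d$-diameter at most $s$. It suffices to find a value $a$, filling at most half of the block, such that

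$$u\in C,\ w\in C',\ A_{uw}=a\quad\Longrightarrow\quad w\in\Phi^3(u)\ \text{ and }\ u\in\Phi^3(w).\tag{3}$$

Each $u\in C$ divides $C'$ into two nonempty *sides* $S_a(u)=\{w\in C':A_{uw}=a\}$, for $a\in\{0,1\}$. Let $w\in S_1(u)$ and $w'\in S_0(u)$. Their columns have equal sums over $C$, so some $u'\in C$ has $A_{u'w}=0$ and $A_{u'w'}=1$. Thus $\{w,w'\}$ is critical for $u$. Since $Z_s(u)$ meets all such pairs, it contains an entire side, which we call $H(u)$. In the same way, each $w\in C'$ has a side $H(w)\subseteq C$ contained in $Z_s(w)$.

Call the block *checkered* if there are partitions into halves $C=C_0\cup C_1$ and $C'=C_0'\cup C_1'$ such that $A$ takes one value on $(C_0\times C_0')\cup(C_1\times C_1')$ and the other value elsewhere in the block.

**Case 1: the block is not checkered.** Take any value $a$ filling at most half of it. Let $u\in C$ and $w\in S_a(u)$. We show that $w\in\Phi^3(u)$; the other half of (3) is symmetric. We may assume $H(u)=C'\setminus S_a(u)$, since otherwise $w\in Z_s(u)$.

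Let $T=\{v\in C:w\notin S_a(v)\}$, so that $|T|\ge|C|/2$. For $v\in T$, the set $S_a(v)$ has the same size as $S_a(u)$ and differs from it. Therefore it meets $H(u)$.

If $S_a(v)\not\supseteq H(u)$ for some $v\in T$, then $v$ distinguishes two vertices of $H(u)$. Hence $v\in\Phi^2(u)$, and $w\in\operatorname{supp}(A_u-A_v)\subseteq\Phi^3(u)$.

Otherwise $S_a(v)\supseteq H(u)$ for all $v\in T$. Comparing sizes shows that $a$ fills exactly half of the block, that $|T|=|C|/2$, and that $S_a(v)=H(u)$ for $v\in T$. The columns in $H(u)$ then have all their $a$-entries in $T$. So $S_a(v)=C'\setminus H(u)$ for $v\in C\setminus T$. The block is checkered, a contradiction.

**Case 2: the block is checkered.** Both values fill exactly half of it. If $\Phi^3(u)\supseteq C'$ for all $u\in C$ and $\Phi^3(w)\supseteq C$ for all $w\in C'$, either value satisfies (3). Otherwise, by symmetry, assume that $\Phi^3(u)\not\supseteq C'$ for some $u\in C$. Name the halves so that $u\in C_0$ and $H(u)=C_0'$.

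Rows from different halves of $C$ differ on all of $C'$, so $\Phi^2(u)$ misses $C_1$. Hence $H(w)=C_0$ for every $w\in C_0'$, and $C_0\subseteq\Phi^2(u)$. It follows that $H(v)=C_0'$ for every $v\in C_0$, since otherwise $\Phi^3(u)\supseteq C'$.

Let $a$ be the value on $C_0\times C_0'$. We have just proved (3) on that set. For $v\in C_1$, either $H(v)=C_1'$ or $H(v)=C_0'$. In the second case $\Phi^2(v)\supseteq C_0$, and so $\Phi^3(v)\supseteq C'$. In both cases $\Phi^3(v)\supseteq C_1'$. The same argument gives $\Phi^3(w)\supseteq C_1$ for $w\in C_1'$. This proves (3) on $C_1\times C_1'$. ∎

Fix this metric. A *list* is a finite sequence $(v_1,\dots,v_N)$ of vertices, with repetitions allowed. Its *cost* is the minimum, over trees $T$ on the positions $[N]$, of

$$\sum_{ab\in T}\big(\delta(v_a,v_b)+\log(2|a-b|)\big).$$

We call the two terms of a summand its *distance* and its *offset*. Costs depend on $A$ but not on $g$.

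**Lemma 6.** *At most $2ne^{31R}$ lists have cost at most $R$, and each has at most $1+2R$ entries.*

*Proof.* Every tree edge costs at least $\log2$, which gives the second claim. For the first, sum $e^{-31\cdot\text{cost}}$ over all lists with $N$ entries and all trees on $[N]$, rooted at position 1.

For a fixed tree, summing the distance factors from the leaves inward gives at most $n2^{N-1}$, by Lemma 5(b). Summing the offset factors over all choices of parents gives at most $\big(2\sum_{k\ge1}(2k)^{-31}\big)^{N-1}\le4^{-(N-1)}$. The total over all $N$ is at most $2n$. ∎

### 1.3 Pure pieces are confined to small regions

Let $W\ge W_0$ be an integer. A *$W$-chain* is a sequence of connected pure pieces $X_1\supseteq\dots\supseteq X_t$, with maximum degrees $\Delta_1\ge\dots\ge\Delta_t$, such that

$$\sum_{i=1}^t\lambda_i\le3W,\qquad\text{where }\lambda_i=\log(2\Delta_iW).$$

**Proposition 2.** *There is an absolute integer $c_1$ such that the following holds for all sufficiently large $\kappa$. With probability at least $1-e^{-\kappa W/1000}$, every $W$-chain has these two properties:*

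*(a) $|X_i|\le e^{c_1\lambda_i}$ for all $i$;*

*(b) for any choice of $u_i,u_i'\in X_i$, the sequence $(u_1,u_1',\dots,u_t,u_t')$ is a final segment of a list of cost at most $c_1W$.*

*Proof.* Given a chain, let $\Gamma_i$ be the disparity graph of $X_i$ supplied by Lemma 5(c). We build a list, a forest on its positions, and a set $U$ of used vertices. All three start empty. We process $i=t,t-1,\dots,1$ in this order.

During stage $i$, degrees and $\omega$ refer to $X_i$, so $\log2\le\omega\le\lambda_i$. We maintain two invariants: the list and $U$ lie in $X_i$, and every vertex of $U$ is within $\delta$-distance $\lambda_i$ of a listed vertex. They survive the passage to the next stage, because $X_i$ and $\lambda_i$ can only grow.

**Starting a stage.** Choose one vertex from each component of $\Gamma_i$. Append each to the list as a new tree, and add it to $U$. By Lemma 4(iv), this creates at most two trees.

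**A round.** For every $x\in X_i$, choose a path $x_0,\dots,x_k=x$ in $\Gamma_i$ with $x_0\in U$ and as few edges as possible. Its *weight* is $\sum_{j=0}^k\omega(x_j)$. Let $R$ be the largest weight among the chosen paths. By Lemma 5(c),

$$\text{every vertex of }X_i\text{ is within }\delta\text{-distance }2R+\lambda_i\text{ of the list.}\tag{4}$$

If $R\le4\lambda_i$, end the stage as described below. Otherwise, take a chosen path $x_0,\dots,x_k$ of weight $R$.

The indices $j\ge2$ carry weight at least $R/2$. So those in some residue class modulo 3, forming a set $I$, carry weight at least $R/6$. The vertex $x_j$ is at graph distance exactly $j$ from $U$. Hence the sets $\Gamma_i(x_j)$, for $j\in I$, are disjoint from each other and from $U$.

Next we choose a *shadow* walk. Take $x_0'$ uniformly in the cell of $x_0$. Take $x_j'$ uniformly among the $\Gamma_i$-neighbors of $x_{j-1}'$ in the cell of $x_j$. Since blocks have constant row and column sums, each $x_j'$ is uniform in the cell of $x_j$.

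Put $F_j=\Gamma_i(x_j)\setminus\Gamma_i(x_j')$. *Mark* the pair $(x_j,x_j')$ if $j\in I$ and $|F_j|\ge\frac14\deg x_j$. By Lemma 4(ii) and the bound $|F_j|\le\deg x_j$, each $j\in I$ is marked with probability at least $1/3$. Fix a shadow for which the marked indices carry weight at least $R/18$. A marked pair has $d(x_j,x_j')^3=(2|F_j|)^3\ge8|F_j|\ge2\deg x_j$. Therefore

$$\sum_{j\text{ marked}}\log d(x_j,x_j')\ge R/54.\tag{5}$$

Append $x_0,x_0',x_1,x_1',\dots,x_k,x_k'$ to the list. In the forest, attach $x_j$ to $x_{j-1}$ and $x_j'$ to $x_{j-1}'$ for $j\ge1$. Call these edges *steps*, and call all other forest edges *jumps*. Attach each of $x_0,x_0'$ by a jump to a nearest entry of the old list. Add all $x_j$ and all $\Gamma_i(x_j)$ to $U$. The invariants still hold.

Since $\omega(x_j')=\omega(x_j)$, this round adds $O(R)$ entries and steps of total cost $O(R)$. By (4), its two jumps have total distance $O(R)$.

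Let $\Lambda$ be the sum of the weights $R$ of all rounds performed so far, in all stages. If $\Lambda\ge W$, *halt* the whole construction. Otherwise begin another round.

**Ending a stage.** Now (4) places every vertex of $X_i$ within distance $9\lambda_i$ of the list. Suppose the forest has at least three trees. Then two of them have entries in the same component of $\Gamma_i$.

Follow a path between these entries. Assign each of its vertices to a tree that has an entry within distance $9\lambda_i$, with the endpoints assigned to their own trees. This shows that two different trees have entries within distance $19\lambda_i$. Join them by a jump, and repeat until at most two trees remain. The forest thus never has more than four trees, and each stage makes at most two such joins.

**The cost of the list.** If the construction did not halt, append $u_1,u_1',\dots,u_t,u_t'$. Attach each of $u_i,u_i'$ by a jump of distance at most $9\lambda_i$. Whether or not it halted, connect the forest with at most three more jumps, each of distance at most $\log n\le W$.

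Put $\Lambda^*=\max(\Lambda,W)$. The steps, and the distances of the jumps, cost $O(\Lambda+\sum_i\lambda_i+W)=O(\Lambda^*)$ in total. Each round has weight at least $4\log W$, all rounds before the last have total weight below $W$, and $t\le3W/\log W$. So there are $O(W/\log W)$ jumps.

The list has $O(\Lambda^*)$ entries, so each jump has offset $O(\log\Lambda^*)$. Since $\log x/x$ decreases for $x\ge e$, we have $(W/\log W)\log\Lambda^*\le\Lambda^*$. The list therefore has cost $O(\Lambda^*)$.

If the construction did not halt, then $\Lambda^*=W$ and (b) follows. In that case $X_i$ is also covered by $O(W)$ balls of radius $9\lambda_i$. By Lemma 5(b), each ball has at most $2e^{279\lambda_i}$ vertices. As $W\le e^{\lambda_i}$, (a) follows.

**Halting is unlikely.** Suppose that the construction halts for some chain, and put $m=\lceil\Lambda\rceil\ge W$. The marked sets $F_j$ from all rounds are pairwise disjoint, because those of one round avoid $U$ and are then added to it. By Lemma 4(i) and (5), we have a list of cost $O(m)$, with some pairs $(x,x')$ of consecutive entries marked, such that:

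- the vectors $A_x-A_{x'}$ of the marked pairs satisfy the hypothesis of Lemma 2;
- the sum of $\log d(x,x')$ over the marked pairs is at least $(m-1)/54\ge m/60$.

These conditions do not involve $g$. By Lemma 6 and $n\le e^m$, at most $e^{O(m)}$ marked lists satisfy them. Since the pieces are pure, all the marked vectors are balanced. For a fixed marked list, Lemma 2 bounds the probability of this by $e^{-\kappa m/600}$. Hence the probability that the construction halts for some chain is at most

$$\sum_{m\ge W}e^{O(m)-\kappa m/600}\le e^{-\kappa W/1000}$$

when $\kappa$ is large. ∎

### 1.4 Completing the proof

**Correctness.** After Step 4, the next call refines the partition, and $u,u'$ become isolated in its disparity graph. That call therefore splits. Each split reduces $|X|$, so a path in the recursion has at most $2n$ calls.

By induction on the recursion, the form returned by $\mathrm{Order}(X,\mathcal P)$ and the number of calls it makes depend only on the isomorphism class of $(A[X,X],\mathcal P)$. For Step 3, note that the entries of $A$ between different components are determined by the cells of their endpoints and the invariant values $a(C,C')$. So the sorted forms of the components determine the whole form. For Step 4, note that rows in a common cell agree outside $X$, as checked next, so the set of pairs is invariant.

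The first completed run of Algorithm 2 thus has the same $W$ on isomorphic inputs. Some run is completed, because eventually $L\ge n$. Hence the output is a canonical form.

**The pieces met by the algorithm.** After Step 2, $(X,\mathcal P)$ is always a pure piece. This is clear when $X=V$. It is preserved by passing to an equitable refinement, and by passing to a component (Lemma 4(iii)).

Fix $W$ and a root-to-leaf path in the full recursion. Let $X_1\supseteq X_2\supseteq\cdots$ be the pieces at which the path branches, and let $(u_i,u_i')$ be the pairs it follows. These pieces are connected. By (2), their maximum degrees $\Delta_i$ are nonincreasing. Put $y_i=A_{u_i}-A_{u_i'}$ and $d_i=d(u_i,u_i')$. Since $d_i$ is maximal, Lemma 4(i) and (ii) give $d_i\ge\Delta_i$.

The vector $y_i$ vanishes outside $X_i$ and sums to zero on each cell of $X_i$. Its support can therefore be partitioned into pairs of opposite sign, each within one cell. For $j<i$, the vertices $u_j,u_j'$ were made singleton cells before a refinement, so $y_j$ is constant on every cell of $X_i$. Hence the $y_i$ have the pairing property required by Lemma 3.

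**Bounding the branching.** Assume the event of Proposition 2. Take the shortest prefix $X_1,\dots,X_t$ with $\sum_{i\le t}\lambda_i\ge W$, or the whole sequence if there is no such prefix. Each $\lambda_i\le\log(2nW)\le2W$, so this is a $W$-chain. By part (a),

$$L<|X_i|\le(2\Delta_iW)^{c_1}.$$

The choice of $L$ now gives $d_i\ge\Delta_i\ge(8W)^4$. In particular, $\log d_i\ge\lambda_i/2$ and $t\le W$.

Suppose that $\sum_{i\le t}\lambda_i\ge W$. By part (b) and Lemma 6, the sequence $(u_1,u_1',\dots,u_t,u_t')$ belongs to a family of $e^{O(W)}$ sequences that does not depend on $g$. Its vectors $y_i$ satisfy the hypotheses of Lemma 3, they have $\sum_i\log d_i\ge W/2$, and they are all balanced. The probability that some member of the family has these properties is at most $e^{O(W)-\kappa W/16}$.

Therefore, for large $\kappa$, with probability at least $1-2e^{-\kappa W/1000}$, every path satisfies

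$$\sum_i\lambda_i<W\qquad\text{and hence}\qquad\prod_i|X_i|^2\le e^{2c_1W}.$$

A branching call has at most $|X|^2$ children, and the sets passed to the children of a splitting call partition $X$. By induction, the recursion has at most $ne^{2c_1W}$ leaves. It thus makes at most $2n^2e^{2c_1W}$ calls, and the run with parameter $W$ is completed.

**Expected time.** The work per call is at most $n^{O(1)}+\exp((\log L)^{O(1)})=e^{O(W)}$. So the run with parameter $W$, completed or not, takes time at most $e^{c_2W}$. The expected total time is at most

$$e^{c_2W_0}+\sum_{j\ge1}2\exp\Big(c_22^jW_0-\frac{\kappa\,2^{j-1}W_0}{1000}\Big).$$

Fix $\kappa\ge2000(c_2+1)$, large enough for the estimates above, and take $\eta$ from Lemma 1. The series is then $O(1)$, and $e^{c_2W_0}=n^{O(1)}$. ∎

## 2 Proof of Proposition 1

Let $y\in\{0,\pm1\}^V$ be a row vector with $m$ nonzero entries. The vector $yM$ is obtained by throwing $m$ points into $k$ bins and adding independent random signs within each bin. Thus $\mathbb E\|yM\|^2=m$.

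Suppose that $h=\min(m,k)\ge c\log n$. Put $j=\lceil\theta h\rceil$, where $\theta$ is a small absolute constant and $c$ is large in terms of $\theta$. The probability that some $j$ bins hold at least $m/2$ points is at most

$$\binom kj2^m(j/k)^{m/2}\le(2e)^m(2\theta)^{m/4}\le e^{-m}.$$

Bins with load below $m/(2k)$ hold at most $m/2$ points in total. So outside this event, at least $j$ bins have load at least $\max(1,m/(2k))\ge m/(2h)$.

Condition on the loads. By the Paley–Zygmund inequality, each of these bins independently has squared sum at least half its load with probability at least $1/12$. A Chernoff bound now shows that $\|yM\|^2\ge\theta m/96$, except with total probability at most $n^{-4}$.

Apply this to each vector $A_u-B_v$ with at least $c\log n$ nonzero entries. With probability at least $1-n^{-2}$,

$$\|A-QB\|_F^2\le\frac{96}\theta\|(A-QB)M\|_F^2+cn\log n\le\frac{96}\theta\|(A-B)M\|_F^2+cn\log n,$$

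where the second inequality uses the optimality of $Q$. The exceptional event contributes at most 1 to the expectation. Hence $\mathbb E\|A-QB\|_F^2=O(\|A-B\|_F^2+n\log n)$. Finally, since $B$ is symmetric,

$$\|A-QBQ^\top\|_F\le\|A-QB\|_F+\|B-QB\|_F\le2\|A-QB\|_F+\|A-B\|_F.$$

Squaring and taking expectations completes the proof. ∎
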